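# The Statistical and Computational Limits of Agnostic Imitation Learning via Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive imitation learning (IL) trains a policy by asking an expert to annotate states that the learner visits. We determine, up to logarithmic factors, how many annotations this takes in the nonrealizable case, with and without computational efficiency. Let $H$ be the horizon, $B$ the size of the policy class, $\eta$ its approximation error, and $\epsilon$ the target per-step regret. We show the following. (1) With unlimited computation, the answer is $(\eta^2/\epsilon^2+1/\epsilon)\ln B$ at every horizon. (2) For efficient learners that access the class through a classification oracle, the answer is $(H(1+\eta/\epsilon)^2+1/\epsilon)\ln B$. Our algorithm, Relay, attains this rate without a separator set, a covering distribution, or knowledge of $\eta$. (3) If one-way functions exist, the gap persists for an explicit class with a polynomial-time oracle. For VC classes, the second rate is optimal among all learners that run polynomially many episodes. (4) Without side information, learners that play stationary mixtures of policies, as in the Logger framework, need $2^{\Omega(\sqrt H)}$ episodes or oracle calls.

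## 1 Introduction

Imitation learning (IL) trains an agent for a sequential task from an expert's advice. In interactive IL, the agent acts and asks the expert what to do in some of the states it reaches. Annotations are the costly resource, and the expert usually lies outside the agent's policy class. The standard tool for this nonrealizable, or agnostic, case is DAgger's reduction to online learning [RGB11].

Li and Zhang [LZ22] studied this reduction for classification losses. Their Logger framework yields oracle-efficient algorithms whose annotation cost, for a given per-step regret, is independent of the horizon. These algorithms need a small separator set for the policy class. Li and Zhang asked whether their sample complexities are optimal and whether this assumption can be relaxed. They later replaced it by sample access to a distribution that covers the learner's possible state distributions [LZ24]. Without such side information, the known options are Hedge, which enumerates the class, and Forward Training [RB10], which solves $H$ separate learning problems.

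**An overview of our results.** We determine the optimal number of annotations when no side information is given:

$$
\underbrace{\tilde\Theta\Big(\Big(\frac{\eta^2}{\epsilon^2}+\frac1\epsilon\Big)\ln B\Big)}_{\text{all learners}}
\qquad\text{and}\qquad
\underbrace{\tilde\Theta\Big(\Big(H\Big(1+\frac{\eta}{\epsilon}\Big)^2+\frac1\epsilon\Big)\ln B\Big)}_{\text{oracle-efficient learners}} .
$$

The first rate is that of ordinary agnostic active learning [H25], so the learner's influence on its own data has no worst-case statistical cost. A selective-sampling variant of Hedge attains it (Section 3).

The second rate says that efficiency multiplies the term $(1+\eta/\epsilon)^2$ by $H$ and leaves the term $1/\epsilon$ unchanged. Our main technical contribution is Relay, the algorithm that attains it (Section 4). For example, it reaches imitation loss $1.01\eta$ with $\tilde O((H+1/\eta)\ln B)$ annotations, where Forward Training uses order $(H/\eta)\ln B$. Section 5 gives the matching lower bounds. For constant $\eta$, they show that dropping the separator set necessarily costs a factor of about $H$.

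We credit the sources of individual techniques where we use them. Appendix A discusses further work.

## 2 Preliminaries

**Episodic MDPs.** We consider a layered MDP with an arbitrarily large finite state space, $A$ actions, horizon $H\ge2$, and a deterministic expert $\pi^E$. The benchmark class $\mathcal B$ consists of $B\ge2$ deterministic maps from states to actions. It has *growth exponent* $d\in\mathbb N$ if it induces at most $(m+1)^d$ labelings on any $m$ states. We can always take $d=\lceil\log_2B\rceil$. When $A=2$, we can take the VC dimension.

**Regret.** The learner's policy $\pi$ may be randomized and history dependent. Define

$$
L(\pi)=\frac1H\mathbb E_\pi\sum_{t=1}^H\mathbf 1\{a_t\ne\pi^E(s_t)\},\qquad
F_\pi(h)=\frac1H\mathbb E_\pi\sum_{t=1}^H\mathbf 1\{h(s_t)\ne\pi^E(s_t)\},
$$

$$
\eta(\pi)=\min_{h\in\mathcal B}F_\pi(h),\qquad \mathrm{Reg}(\pi)=L(\pi)-\eta(\pi),\qquad \mathrm{Bias}=\sup_\pi\eta(\pi).
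$$

If $\pi$ picks one of $\pi_1,\dots,\pi_N$ uniformly and follows it for the episode, then $N\,\mathrm{Reg}(\pi)$ is the static regret of [LZ22] for the zero-one loss. Bias is their approximation error, with the learner allowed to play any policy.

Let $J$ denote expected total cost. If a single deviation from the expert raises the expert's cost-to-go by at most $\mu$, the performance difference lemma [KL02] gives

$$J(\pi)-J(\pi^E)\le\mu HL(\pi)\le\mu H(\mathrm{Bias}+\mathrm{Reg}(\pi)).$$

Its telescoping proof does not require $\pi$ to be stationary.

**Interactive IL.** The learner runs episodes without knowing the transitions or observing costs. It may request the *annotation* $\pi^E(s)$ at any state it has visited, including the current one. We assume that it never pays for the same state twice.

A learner is *$(\eta,\epsilon)$-correct* if its output satisfies $\mathbb E\,\mathrm{Reg}(\pi)\le\epsilon$ on every instance with $\mathrm{Bias}\le\eta$. Its *annotation complexity* is the largest expected number of annotations over these instances.

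**The oracle.** Given states $s_i$ and cost vectors $c_i\in\mathbb R^A$, a cost-sensitive classification (CSC) oracle returns a minimizer of $\sum_ic_i(h(s_i))$ over $\mathcal B$. A *black-box learner* is told a bound on $B$ or $d$. It otherwise learns about $\mathcal B$ only by calling the oracle on visited states and evaluating the returned policies. It must work for every class satisfying the bound and every tie-breaking rule.

We write $c,C$ for small and large absolute constants. The notation $\tilde O$ hides factors polylogarithmic in $d,H,1/\epsilon,1/\delta$.

## 3 S-Hedge: a horizon-free algorithm with optimal annotation complexity

Hedge with small-loss tuning uses $O((\eta+\epsilon)\ln B/\epsilon^2)$ annotations. To use fewer, we query with a probability that grows with the weighted disagreement among the policies, as in [CHE23]. We correct the resulting estimates by an optimistic bonus, as in Exp3.P [ACFS02].

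Rare queries create a large variance term. We cancel it by shrinking the played mixture toward its plurality action. When the plurality is right, shrinking gains exactly the bound on the variance term. When it is wrong, both costs can be charged to the learner's own loss.

> **Algorithm 1: S-Hedge.** Set $\lambda=\frac{\epsilon}{132(\eta+\epsilon)}$, $\theta=8\lambda$ and $N=\lceil12\ln B/(\lambda\epsilon)\rceil$. Let $u_1$ be uniform on $\mathcal B$. For $n=1,\dots,N$:
>
> 1. For a state $s$, let $g(s)$ be an action of largest $u_n$-weight, and let $m(s)=u_n\{h:h(s)\ne g(s)\}$.
> 2. Define $\pi_n$ as follows. At $s$, with probability $m(s)/(m(s)+\theta)$ play $h(s)$ for a fresh $h\sim u_n$. Otherwise play $g(s)$.
> 3. Run $\pi_n$ and let $s_n$ be the state at a uniformly random step. Put $p_n=(m(s_n)+\theta)/2$ and draw $Q_n\sim\mathrm{Ber}(p_n)$. If $Q_n=1$, request $y_n=\pi^E(s_n)$.
> 4. With $z_n(h)=\mathbf 1\{h(s_n)\ne y_n\}-\mathbf 1\{g(s_n)\ne y_n\}$, set $u_{n+1}(h)\propto u_n(h)e^{-x_n(h)}$, where
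> $$x_n(h)=\big(\lambda Q_nz_n(h)-\lambda^2\mathbf 1\{h(s_n)\ne g(s_n)\}\big)/p_n .$$
>
> Return the policy that follows a uniformly random $\pi_n$ for the whole episode.

**Theorem 1.** *For $\epsilon\in(0,1]$ and $\eta\in[0,1]$, S-Hedge is $(\eta,\epsilon)$-correct, with annotation complexity $O\big((\eta^2/\epsilon^2+1/\epsilon)\ln B\big)$.*

The proof is in Appendix B. S-Hedge keeps a weight for every policy, so we turn next to efficiency.

## 4 Efficient algorithms without a separator set

### 4.1 Can we keep the mixed policy class?

Logger plays policies from $\Pi_{\mathcal B}=\{\pi_u\}$, where $u$ is a distribution on $\mathcal B$ and $\pi_u$ draws a fresh $h\sim u$ at every step. No efficient black-box learner can keep this form.

**Theorem 2.** *Let $H\ge C$. Suppose a black-box learner chooses $\pi_1,\dots,\pi_N\in\Pi_{\mathcal B}$, runs each at least once, and uses at most $2^{c\sqrt H}$ episodes and oracle calls. Then on some instance with $A=2$, $\ln B\le H$ and $\mathrm{Bias}\le1/100$, its static regret is at least $N/10$ with probability at least $1/2$.*

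The proof is in Appendix C.1. The MDP uses the start of each episode to identify the learner's mixture, and then moves to a state where that mixture errs.

### 4.2 Relay: an efficient algorithm for every policy class

**Technical challenges.** Forward Training handles distribution shift by fixing one step at a time, so it cannot share annotations between steps. Fitting one policy on a long time interval does share them. However, playing the fitted policy changes the states on which it had to be good.

**Our approach.** On each interval we fix a rough *pilot* policy and then learn only *when to stop following it*. Stopping removes states but never creates new ones. We remove enough states that no $h\in\mathcal B$ beats the pilot by much on the remainder. Stopped episodes pass to shorter intervals. We show that the number of such handovers is comparable to the number of mistakes. Accurate estimation is then needed only for the episodes that reach single steps.

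**The output policy.** Split $\{1,\dots,H\}$ recursively into two nearly equal halves, obtaining a binary tree of intervals. Each internal node $I$ has a pilot $g_I$ and a stopping rule. Each leaf $t$ has a policy $h_t\in\mathcal B$. An episode begins by entering the root.

- A leaf $t$ plays $h_t(s_t)$.
- An internal node $I$ plays $g_I$ until $I$ ends or its rule fires. If the rule fires at step $t$, the node takes no action there. The episode instead enters, from left to right, each child of $I$ that contains a step $\ge t$.

Thus exactly one node plays each step.

The *segment* of an episode in $I$ is its sequence of states from its entry into $I$ to the last step of $I$. It is empty if $I$ is not entered. The segment is *$f$-driven* if $f$ chooses all actions after entry. A *position* is one occurrence of a state in a segment.

A *trigger* $(U,a)$, with $U\subseteq\mathcal B$, fires at the $a$-th position at which some $h\in U$ disagrees with $g_I$. It *keeps* all earlier positions, and keeps the whole segment if it never fires. A stopping rule is a set of triggers, and fires when the first of them does.

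**Training.** We train the nodes in pre-order: a node, its left subtree, then its right subtree. Episodes enter nodes in the same order. We can therefore sample segments of $I$ using only the nodes trained before $I$. An episode that first enters some other untrained node will never enter $I$, and contributes an empty segment. Set

$$
\xi=\frac{c\,\epsilon}{\ln(H/\epsilon)},\quad \ell=\lceil\log_2H\rceil,\quad r=\Big\lceil\log_2\frac1\xi\Big\rceil,\quad \kappa=\frac1{32\ell},\quad \Lambda=Cd\ln\frac{dH}{\xi\delta},\quad M=\Big\lceil\frac{\Lambda r\ell^2}{\xi^3}\Big\rceil .
$$

> **Algorithm 2: Relay.** Process the nodes in pre-order.
>
> *At an internal node $I$, with $k=|I|$:*
>
> 1. **Pilot.** Draw $n=\lceil\ell\Lambda/(\xi k)\rceil$ expert-driven segments, annotating all their states. For $j=1,\dots,4\ell$, weight each position in proportion to $2^a$, where $a$ is the number of $f_1,\dots,f_{j-1}$ that err there. Normalize the weights to sum to one in each nonempty segment, and let $f_j\in\mathcal B$ minimize the total weighted error. Let $g_I$ be the plurality vote of the $f_j$, with a fixed tie-breaking rule.
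> 2. **Pool.** Draw $M$ unannotated $g_I$-driven segments. Let $X$ be their set of positions, and let $X_h\subseteq X$ be those where $h$ disagrees with $g_I$. Put $K_0=X$ and $\tau=\xi Mk/(16\ell)$.
> 3. **Triggers.** For $i=1,\dots,r$:
>    - Set $Y_0=K_{i-1}$.
>    - For $j=1,\dots,\ell$: compute $(U,V)=\mathrm{Cover}(K_{i-1},Y_{j-1})$, create the trigger $(U,2^{\ell-j})$, and let $Y_j$ be the positions of $Y_{j-1}\cap V$ that this trigger keeps.
>    - Let $\varphi_i$ consist of all triggers created so far at $I$, and let $K_i\subseteq X$ be the positions that all of them keep.
> 4. **Stopping rule.** On each entry, the node draws $i\in\{1,\dots,r\}$ with probability proportional to $2^i$ and uses $\varphi_i$.
>
> *At a leaf $t$:* Run $M$ episodes and let $\hat q_t$ be the fraction that enter $t$. Put $S_t=\xi+\sum_{t'\le t}\hat q_{t'}$. Annotate $m_t=\lceil\Lambda\hat q_tS_t/(H\xi^2)\rceil$ independent uniform draws from the entering positions. Let $h_t$ minimize the error on them.

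> **Algorithm 3: Cover$(K,Y)$, for $Y\subseteq K\subseteq X$.** Start with $U=V=\emptyset$ and make $1/\kappa$ passes. In each pass:
>
> 1. Fix $Y'=Y\setminus V$. Annotate each position of $Y'$ independently with probability $\rho=\min\{1,\Lambda/\tau\}$. Let $\hat w(h)$ be $1/\rho$ times the number of sampled positions in $X_h$ at which $g_I$ errs.
> 2. While some $h\in\mathcal B$ satisfies
> $$\hat w(h)-2|X_h\cap Y'\cap V|-2\kappa|X_h\cap K|>3\tau,\tag{1}$$
> add $h$ to $U$ and add $X_h\cap K$ to $V$.
>
> Return $(U,V)$. If $|U|$ ever exceeds $|K|/\tau$, abort Relay and output any policy.

The left side of (1) is a weighted sum of the indicators $\mathbf 1\{h(s)\ne g_I(s)\}$, so one oracle call maximizes it. The idea of setting aside disagreement regions and charging their mass to errors comes from Hanneke's active learner [H25]. Cover implements it with a CSC oracle. Steps 3 and 4 of Relay deal with the fact that stopping at a state also removes its whole future.

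**Theorem 3.** *Let $\mathcal B$ have growth exponent $d$, and let $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, Relay returns $\pi$ with $\mathrm{Reg}(\pi)\le\epsilon$ after requesting*

$$\tilde O\Big(\frac d\epsilon+dH\Big(1+\frac{\eta(\pi)}\epsilon\Big)^2\Big)$$

*annotations. It is a black-box learner that uses $\tilde O(dH/\epsilon^3)$ episodes, $\tilde O(H/\epsilon)$ oracle calls, and polynomial additional time.*

The proof is in Appendix C.2. The bound depends only on the approximation error along the returned policy's own trajectories. Run with accuracy $\epsilon/2$ and $\delta=(\epsilon/dH)^5$, Relay is $(\eta,\epsilon)$-correct for all $\eta$ at once, with annotation complexity $\tilde O(d/\epsilon+dH(1+\eta/\epsilon)^2)$. The failure event contributes little, since regret is at most one and each episode yields at most $H$ annotations.

## 5 Lower bounds and computational hardness

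**Theorem 4.** *Let $0\le\eta\le1/2$ and $0<\epsilon\le1/128$. Consider $(\eta,\epsilon)$-correct learners that run at most $T$ episodes, with no limit on computation or oracle calls. The following hold with $A=2$.*

*(a) If $\ln B\ge C\ln(1/\epsilon)$, some class of at most $B$ policies forces annotation complexity*
$$\Omega\Big(\frac{\eta^2\ln B}{\epsilon^2}+\frac{\ln B}{\epsilon\ln(1/\epsilon)}\Big).$$

*(b) If $H,d\ge C\ln(TH)$, some class with growth exponent $d$ forces annotation complexity*
$$\Omega\Big(\frac{dH(1+\eta/\epsilon)^2}{\ln(TH)}+\frac d\epsilon\Big).$$

*(c) If $H,\ln B\ge C\ln(TH)$, every black-box learner for classes of at most $B$ policies has annotation complexity*
$$\Omega\Big(\frac{H(1+\eta/\epsilon)^2\ln B}{\ln(TH)}\Big).$$

Part (a) adapts standard active learning lower bounds [D05, K06, BDL09] and matches Theorem 1. For polynomial $T$, parts (a) and (c) together match Theorem 3. Growth exponent $d$ implies VC dimension $O(d\ln(2d))$, so (b) shows that Relay is also nearly optimal for VC classes.

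The hard MDP in (b) and (c) is a chain of locks. A policy that cannot open a lock stays there and keeps making mistakes. The oracle says nothing about a lock's password until the lock has been opened. Using a key chain in the style of Blum [B94] (see also [B20]), we can remove the black-box restriction.

**Theorem 5.** *Assume that one-way functions secure against polynomial-size circuits exist. Let $H\ge n$, $d\ge3n$ and $1/\epsilon\ge128$ be polynomially bounded in a security parameter $n$, and let $\eta\in\{0\}\cup[\epsilon,1/2]$. There is an explicit class of at most $2^d$ policies, whose policies and exact CSC oracle are computable in polynomial time, with the following property. Every $(\eta,\epsilon)$-correct learner for which both training and the output policy run in time $\mathrm{poly}(n)$ has annotation complexity $\Omega(dH(1+\eta/\epsilon)^2/n)$ for all large $n$.*

When the parameters are polynomially related, $n$ can be an arbitrarily small power of $H$. Both theorems are proved in Appendix D.

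**Discussion and comparison.** The table lists annotations for regret $\epsilon$, up to logarithms. The rows for Hedge and Forward Training use standard small-loss analyses.

| Algorithm | Annotations | Oracle-efficient | Side information |
|---|---|---|---|
| Logger-M [LZ22] | $A\sqrt{X^3\ln B}/\epsilon^2$ | yes | separator set of size $X$ |
| MFTPL-P [LZ24] | $\sqrt{A/\sigma}\,\ln B/\epsilon^2$ | yes | $\sigma$-covering distribution |
| Logger with Hedge | $(\eta+\epsilon)\ln B/\epsilon^2$ | no | none |
| Forward Training [RB10] | $H(\eta+\epsilon)\ln B/\epsilon^2$ | yes | none |
| **S-Hedge** | $(\eta^2/\epsilon^2+1/\epsilon)\ln B$ | no | none |
| **Relay** | $(H(1+\eta/\epsilon)^2+1/\epsilon)\ln B$ | yes | none |

Our lower bounds use only the weaker requirement $\mathbb EL(\pi)\le\mathrm{Bias}+\epsilon$. With costs $\mathbf 1\{a\ne\pi^E(s)\}$, we have $\mu=1$ and $J(\pi)-J(\pi^E)=HL(\pi)$. The lower bounds therefore apply to actual suboptimality as well as to regret.

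## 6 Conclusion

We have determined the annotation complexity of agnostic interactive IL, up to logarithms, for unrestricted and for oracle-efficient learners. Our results concern action annotations and the zero-one loss, and Relay's output uses memory within an episode. It remains open whether a Markov policy can attain the same efficient rate, and what the rates are for feedback given by the expert's advantage function.

## References

- [ABMS24] S. Ahmadi, A. Blum, O. Montasser, K. Stangl. Agnostic multi-robust learning using ERM. AISTATS 2024.
- [ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- [AHR25] I. Attias, S. Hanneke, A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135.
- [AS93] M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. Discrete Appl. Math., 1993.
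- [B94] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. SIAM J. Comput., 1994.
- [B20] M. Bun. A computational separation between private learning and online learning. NeurIPS 2020.
- [BDL09] A. Beygelzimer, S. Dasgupta, J. Langford. Importance weighted active learning. ICML 2009.
- [CHE23] R. Castro, F. Hellström, T. van Erven. Adaptive selective sampling for online prediction with experts. NeurIPS 2023.
- [D05] S. Dasgupta. Coarse sample complexity bounds for active learning. NeurIPS 2005.
- [FBM24] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- [FMS15] U. Feige, Y. Mansour, R. Schapire. Learning and inference in the presence of corrupted inputs. COLT 2015.
- [H25] S. Hanneke. Agnostic active learning is always better than passive learning. NeurIPS 2025.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
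- [HK16] E. Hazan, T. Koren. The computational power of optimization in online learning. STOC 2016.
- [K06] M. Kääriäinen. Active learning in the non-realizable case. ALT 2006.
- [KL02] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.
- [LZ22] Y. Li, C. Zhang. On efficient online imitation learning via classification. arXiv:2209.12868.
- [LZ24] Y. Li, C. Zhang. Agnostic interactive imitation learning: new theory and practical algorithms. ICML 2024.
- [LZ25] Y. Li, C. Zhang. Interactive and hybrid imitation learning: provably beating behavior cloning. NeurIPS 2025.
- [RB10] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS 2010.
- [RGB11] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS 2011.
- [SSSW23] A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998.
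- [V+26] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.
- [VC71] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.
- [VSGR26] S. Voitovych, A. Shetty, N. Golowich, A. Rakhlin. Learning with simulators: no regret in a computationally bounded world. arXiv:2606.13576.

# Appendix

## A Additional related works

**IL under realizability.** Foster et al. [FBM24] show that behavior cloning is minimax optimal when whole annotated trajectories are counted. Li and Zhang [LZ25] show that interaction helps when single annotations are counted. Their exponential-weights bound corresponds to the case $\eta=0$ of Theorem 1. Sekhari et al. [SSSW23] query selectively under a realizable regression model. Viano et al. [V+26] assume that the expert's value function is realizable, and train one step at a time.

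**Active learning.** Hanneke [H25] established the leading term $d\eta^2/\epsilon^2$ for i.i.d. data and all VC classes. Theorem 1 extends this rate to sequential problems with finite classes. Theorem 4(b) shows that, with polynomially many episodes, it does not extend to VC classes.

**Online learning with oracles.** Oracle lower bounds against an adversary appear in [HK16, AHR25]. Our constructions share their idea of a hidden chain that the oracle reveals slowly, but must realize it in a fixed MDP that the learner can explore and restart. Voitovych et al. [VSGR26] obtain efficient learners from a simulator of the covariates. Their covariates do not respond to the learner's actions.

## B Deferred materials from Section 3

**Proof of Theorem 1.** We use two facts. First, $e^a\le1+a+a^2$ for $|a|\le1$. Second, by Jensen's inequality, if $\mathbb Ee^{S_h}\le1$ for every $h\in\mathcal B$, then $\mathbb E\max_hS_h\le\ln B$.

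Write $g_n,m_n$ for the values of $g,m$ at $s_n$, and $\mathbb E_Q$ for expectation over $Q_n$ alone. Note that $4\lambda\le p_n\le1$, so $|x_n(h)|\le1$. Define

$$D_n=\langle u_n,z_n\rangle-\frac{\theta m_n}{m_n+\theta}.$$

**The potential.** If $h(s_n)=g_n$, then $x_n(h)=z_n(h)=0$. Otherwise $\mathbb E_Qx_n(h)=\lambda z_n(h)-\lambda^2/p_n$ and $\mathbb E_Qx_n(h)^2\le3\lambda^2/p_n$. Using $\ln y\le y-1$,

$$\mathbb E_Q\ln\sum_hu_n(h)e^{-x_n(h)}\le-\lambda\langle u_n,z_n\rangle+\frac{4\lambda^2m_n}{p_n}=-\lambda D_n.$$

The logarithms telescope to $\ln\big(\frac1B\sum_he^{-\sum_nx_n(h)}\big)$. Hence $\lambda\mathbb E\sum_nD_n\le\mathbb E\min_h\sum_nx_n(h)+\ln B$.

Since $z_n(h)^2\le\mathbf 1\{h(s_n)\ne g_n\}$, we also have

$$\mathbb E_Qe^{x_n(h)}\le e^{-\lambda^2\mathbf 1\{h(s_n)\ne g_n\}/p_n}\big(1+\lambda z_n(h)+\lambda^2z_n(h)^2/p_n\big)\le e^{\lambda z_n(h)}.$$

Thus $\mathbb E\max_h\sum_n(x_n(h)-\lambda z_n(h))\le\ln B$, and

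$$\mathbb E\sum_nD_n\le\mathbb E\min_h\sum_nz_n(h)+\frac{2\ln B}\lambda.\tag2$$

**The learner's loss.** The probability that $\pi_n$ errs at $s_n$ is

$$e_n=\mathbf 1\{g_n\ne y_n\}+\frac{m_n}{m_n+\theta}\langle u_n,z_n\rangle .$$

If $g_n=y_n$, then $\langle u_n,z_n\rangle=m_n$, so $e_n=D_n\ge m_n-\theta$. If $g_n\ne y_n$, then $y_n$ has weight at most $\min\{m_n,1/2\}$, so $e_n\ge1/2$ and $e_n\le1+D_n+2\theta$. In both cases,

$$(1-4\theta)e_n\le\mathbf 1\{g_n\ne y_n\}+D_n\qquad\text{and}\qquad p_n\le e_n+\theta.\tag3$$

Given the past, $e_n$ has mean $L(\pi_n)$. Likewise, $\exp(\lambda\mathbf 1\{h(s_n)\ne y_n\})$ has mean at most $\exp((\lambda+\lambda^2)F_{\pi_n}(h))$. The second fact gives

$$\mathbb E\min_h\sum_n\mathbf 1\{h(s_n)\ne y_n\}\le(1+\lambda)N\,\mathbb E\eta(\pi)+\frac{\ln B}\lambda.$$

Combining this with (2) and (3),

$$(1-32\lambda)\mathbb EL(\pi)\le(1+\lambda)\mathbb E\eta(\pi)+\frac{3\ln B}{\lambda N}.$$

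So $(1-32\lambda)\mathbb E\,\mathrm{Reg}(\pi)\le33\lambda\eta+\epsilon/4\le\epsilon/2$. As $32\lambda\le1/2$, S-Hedge is correct. By (3), its expected number of annotations is at most $N(\eta+\epsilon+8\lambda)=O((\eta^2/\epsilon^2+1/\epsilon)\ln B)$. ∎

## C Deferred materials from Section 4

### C.1 Proof of Theorem 2

**The instance.** Let $n=\lfloor\sqrt H/10\rfloor$. Take the complete binary search tree with leaves $0,\dots,2^n-1$. Name each internal node by the smallest leaf $v$ of its right subtree, and give it an independent uniform password $w_v\in\{0,1\}^n$.

An episode starts at the root and spends $n$ steps at each node, with the state recording the actions taken there. It moves right if these actions are within Hamming distance $n/4$ of $w_v$, and left otherwise. After $n^2\le H/100$ steps, it stays at the leaf it has reached. The expert plays 0 at internal nodes and 1 at leaves.

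A policy of *rank* $a\in\{0,\dots,2^n\}$ plays $w_v$ at each node $v\le a$. It plays an arbitrary fixed string at each ancestor $v>a$ of leaf $a$, and zeros at other nodes. At leaf $j$ it plays $\mathbf 1\{a>j\}$. The class of all such policies has $\ln B\le H$. The *top* policy, of rank $2^n$, shows that $\mathrm{Bias}\le1/100$.

**A good mixture needs the top policy.** Suppose $u$ gives the top policy weight at most $7/8$. Let $a<2^n$ be the least rank with $u(\text{rank}\le a)\ge1/8$. At a node $v\le a$, the policy $\pi_u$ matches each password bit independently with probability at least $7/8$. By Hoeffding's inequality it moves right with probability at least $1-e^{-n/32}$. So with probability at least $1-ne^{-n/32}$ it ends at a leaf $j\ge a$, where it errs with probability at least $1/8$. For large $H$, this gives $L(\pi_u)\ge0.11$.

**The learner cannot find it.** Let the oracle return a minimizer of least rank, breaking further ties lexicographically. Let $T\le e^{n/16}$ bound the episodes and calls. Disclose $w_b$ to the learner at its $b$-th call.

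Suppose that $b$ calls have been made and no episode has moved right at an undisclosed node. Then each visited leaf is at most $b$, and each visited subtree contains a leaf at most $b$. So every visited node $v>b+1$ is an ancestor of leaf $b+1$. On visited states, any policy of rank above $b+1$ therefore agrees with one of rank $b+1$. The next oracle answer is thus computable from $w_1,\dots,w_{b+1}$.

Consider the simulation in which episodes always move left at undisclosed nodes. In it, each of the at most $Tn$ strings played at such nodes is independent of the corresponding password. It is within distance $n/4$ with probability at most $e^{-n/8}$. So the real run agrees with the simulation except with probability $Tne^{-n/8}$.

The root $2^{n-1}>T$ is never disclosed. Yet a mixture with top weight above $7/8$ moves right there with probability at least $1-e^{-n/32}$. For large $H$, the learner therefore plays no such mixture with probability at least $1/2$. Its static regret is then at least $(0.11-0.01)N$. Averaging over passwords gives a fixed instance. ∎

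### C.2 Proof of Theorem 3

For large $C$, we have $(2MH+1)^d\le e^{\Lambda/4}$. Below we invoke Lemmas 12 and 13 a total of $O(Hr\ell^2)$ times. Each invocation is conditional on the past and fails with probability at most $e^{-\Lambda/2}$. All of them therefore succeed with probability at least $1-\delta$, and we work on this event.

We use the following notation.

- $q_I$ is the probability that an episode enters $I$.
- $p_I$ is the probability that it enters $I$ and the rule of $I$ fires.
- $e_I(f)$ is the probability that $f$ errs somewhere on an expert-driven segment of $I$. Empty segments contain no errors.
- $\mathrm{reg}_I(h)$ is the expected sum of $\mathbf 1\{a_t\ne\pi^E(s_t)\}-\mathbf 1\{h(s_t)\ne\pi^E(s_t)\}$ over the steps played by node $I$.

Once $I$ is trained, later nodes do not affect these quantities.

The first lemma uses the reweighting scheme of [FMS15], with a vote as in [ABMS24].

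**Lemma 6 (pilot).** *We have $e_I(g_I)\le24\min_he_I(h)+O(\xi k)$. Step 1 uses $\tilde O(dq_I/\xi+dk)$ annotations.*

*Proof.* Let $h_0$ minimize $e_I$, and suppose it errs on $b_0$ of the $n$ segments. Let $\alpha_{\sigma j}$ be the weighted error of $f_j$ on segment $\sigma$. Comparing $f_j$ with $h_0$ gives $\sum_\sigma\alpha_{\sigma j}\le b_0$ for each $j$.

The unnormalized weight of $\sigma$ starts at no more than $2^\ell$ and is multiplied by $1+\alpha_{\sigma j}$ in round $j$. If the plurality errs at a position, then at least $2\ell$ voters err there. In that case $2^{2\ell}\le2^\ell\exp(\sum_j\alpha_{\sigma j})$, that is, $\sum_j\alpha_{\sigma j}\ge\ell\ln2$. So $g_I$ errs on at most $4b_0/\ln2\le6b_0$ segments.

Votes of $4\ell$ policies have at most $e^{\ell\Lambda}$ error patterns on $2n\le2M$ segments. Lemma 13(b) gives $e_I(g_I)\le12b_0/n+O(\ell\Lambda/n)$, and Lemma 12 gives $b_0\le2ne_I(h_0)+\Lambda$. This proves the first claim. By Lemma 12, at most $2nq_I+\Lambda$ segments are nonempty, and each costs at most $k$ annotations. ∎

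Let $W\subseteq X$ be the set of pool positions where $g_I$ errs.

**Lemma 7 (cover).** *Cover$(K,Y)$ does not abort, and its output satisfies*

$$\kappa|V|+\tau|U|\le|Y\cap W|,\tag4$$

$$|(Y\setminus V)\cap W\cap X_h|\le8\kappa|X_h\cap K|+8\tau\quad\text{for all }h\in\mathcal B.\tag5$$

*Proof.* Fix a pass and let $w(h)=|Y'\cap W\cap X_h|$. Apply Lemma 12 with $a=\Lambda$, with a union bound over the at most $e^{\Lambda/4}$ distinct sets $X_h$. For all $h$,

$$w(h)/2-\tau\le\hat w(h)\le2w(h)+\tau.$$

If $\rho=1$, this is trivial because $\hat w=w$.

When $h$ is added, the number of newly covered positions of $Y\cap W$ is at least

$$w(h)-|X_h\cap Y'\cap V|\ge\frac{\hat w(h)-\tau}2-|X_h\cap Y'\cap V|>\kappa|X_h\cap K|+\tau,$$

where the last step is (1). Summing over additions proves (4) at all times. This also rules out an abort.

At the end of a pass, (1) fails for every $h$. Hence

$$w(h)\le2\hat w(h)+2\tau\le4|X_h\cap Y'\cap V|+4\kappa|X_h\cap K|+8\tau.$$

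The sets $Y'\cap V$ at the ends of different passes are disjoint subsets of $K$. So for each $h$, some pass has $|X_h\cap Y'\cap V|\le\kappa|X_h\cap K|$. The left side of (5) is at most the value of $w(h)$ in that pass. ∎

**Lemma 8 (stopping rule).** *For each internal node,*

$$p_I=O\big(r\ell^2(e_I(g_I)+\xi)\big)\qquad\text{and}\qquad\max_h\mathrm{reg}_I(h)\le O(\xi k).$$

*Step 3 uses $\tilde O(dq_I/\xi+d)$ annotations.*

*Proof.* We first argue on the pool, and then pass to the population.

**Few segments are stopped.** Let $b$ be the number of pool segments that meet $W$. Pilot-driven and expert-driven segments can be coupled to agree up to and including the state of the pilot's first error. So $\mathbb Eb=Me_I(g_I)$, and Lemma 12 gives $b\le2Me_I(g_I)+\Lambda$.

Fix $i$. Each segment has at most $2^\ell$ positions in $Y_0$. For $j\ge1$ it has fewer than $2^{\ell-j}$ positions in $Y_j$, since the $j$-th trigger both counts and keeps all of them. In particular, $Y_\ell=\emptyset$ and $|Y_{j-1}\cap W|\le2b\cdot2^{\ell-j}$. By (4), the $j$-th call returns $|V|\le(2b/\kappa)2^{\ell-j}$.

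Set $\varphi_0=\emptyset$. A segment on which $\varphi_{i-1}$ does not fire lies entirely in $K_{i-1}$. The $j$-th trigger can fire on it only if it has $2^{\ell-j}$ positions in $V$. There are at most $2b/\kappa=64\ell b$ such segments. Summing over $i$ and $j$, each $\varphi_i$ fires on at most $64r\ell^2b$ pool segments.

**The pilot has small regret on what is kept.** Fix $h$ and let $D_i=|K_i\cap X_h|$. A position of $K_i$ belongs to $Y_0$, does not belong to $Y_\ell$, and is kept by every trigger of round $i$. So for some $j$, it lies in $Y_{j-1}$ but outside the set $V$ of the $j$-th call. Summing (5) over $j$,

$$|K_i\cap W\cap X_h|\le8\ell\kappa D_{i-1}+8\ell\tau=\tfrac14D_{i-1}+\tfrac12\xi Mk.$$

The loss of $g_I$ minus that of $h$ is at most $1$ on $X_h\cap W$, equals $-1$ on $X_h\setminus W$, and is zero elsewhere. Its sum over $K_i$ is therefore at most

$$2|K_i\cap W\cap X_h|-D_i\le\tfrac12D_{i-1}-D_i+\xi Mk.$$

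With weights $2^i$, the first two terms telescope:

$$\sum_{i=1}^r2^i\big(\tfrac12D_{i-1}-D_i\big)=D_0-2^rD_r\le Mk.$$

The weights sum to at least $1/\xi$. So the regret on the pool, averaged over the random index $i$, is at most $2\xi Mk$ for every $h$.

**Generalization.** By (4), each of the $r\ell$ triggers uses at most $16\ell/\xi$ policies. Pad each list to a common length with copies of $g_I$, which has no effect on the trigger. Consider, for all rules of this form and all $h$, two functions of a segment: the firing indicator, and the regret on its kept part divided by $k$.

On any $2M$ segments, these functions have at most $2r(e^{\Lambda/4}+1)^{1+16r\ell^2/\xi}$ restrictions. By Lemma 13(a), their pool averages and expectations differ by $O(\sqrt{\Lambda r\ell^2/(\xi M)})=O(\xi)$. This proves both bounds.

**Annotations.** By Lemma 12, $|X|\le k(2Mq_I+\Lambda)$, and each pass requests at most $2\rho|X|+\Lambda=\tilde O(dq_I/\xi+d)$ annotations. There are $32r\ell^2$ passes. ∎

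**Lemma 9 (leaves).** *For all $h$, we have $\sum_t\mathrm{reg}_t(h)\le O(H\xi\sqrt{\ln(2H/\xi)})$. The leaves use at most $H+\Lambda S_H^2/(H\xi^2)$ annotations, and $S_H\le2\sum_tq_t+2H\xi$.*

*Proof.* Apply Lemma 13(a) once to the $m_t$ draws from the entering positions, and once to the $M$ episodes. For all $h$,

$$\mathrm{reg}_t(h)\le O\big(\hat q_t\sqrt{\Lambda/m_t}+\xi\big)\le O\big(\xi\sqrt{H\hat q_t/S_t}+\xi\big),$$

where the first term is absent if $\hat q_t=0$. We have $\sum_t\hat q_t/S_t\le\ln(S_H/\xi)\le\ln(2H/\xi)$, so Cauchy–Schwarz gives the first claim. The second follows by summing the $m_t$. The third follows from Lemma 12, which gives $\hat q_t\le2q_t+\xi$. ∎

**Completing the proof.** Each step lies in at most $\ell$ internal nodes, so their lengths sum to at most $\ell H$. Each step is played by exactly one node. By Lemmas 8 and 9, for every $h$,

$$L(\pi)-F_\pi(h)=\frac1H\sum_{\text{nodes }I}\mathrm{reg}_I(h)\le O\big(\xi\ell+\xi\sqrt{\ln(2H/\xi)}\big)\le\epsilon,$$

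provided $c$ is small enough. Thus $\mathrm{Reg}(\pi)\le\epsilon$.

To count annotations, fix an internal node $I$. Couple an episode of the final policy $\pi$ with one that switches to the expert on entering $I$, so that they agree until their actions differ. If $h$ errs on the expert-driven segment, then $\pi$ or $h$ errs during $I$ on the episode of $\pi$. Hence

$$e_I(h)\le\mathbb E_\pi\sum_{t\in I}\big(\mathbf 1\{a_t\ne\pi^E(s_t)\}+\mathbf 1\{h(s_t)\ne\pi^E(s_t)\}\big).$$

Take $h$ to minimize $F_\pi$ and sum over internal nodes:

$$\sum_I\min_he_I(h)\le\ell H(2\eta(\pi)+\epsilon).$$

Lemmas 6 and 8 now give $\sum_Ip_I=\tilde O(H(\eta(\pi)+\epsilon))$.

A child of $I$ is entered with probability at most $p_I$. So the entry probabilities of all nodes other than the root sum to $\tilde O(H(\eta(\pi)+\epsilon))$. The root is not a leaf, so $S_H$ obeys the same bound. By Lemmas 6, 8 and 9, the number of annotations is

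$$\tilde O\Big(\frac d\epsilon+\frac{dH(\eta(\pi)+\epsilon)}\epsilon+dH+\frac{dH(\eta(\pi)+\epsilon)^2}{\epsilon^2}\Big),$$

as claimed. Finally, each of the fewer than $2H$ nodes uses at most $2M$ episodes and $O(r\ell^2/\xi)$ oracle calls. ∎

## D Deferred materials from Section 5

### D.1 Two tools

Set $p=\eta+64\epsilon\le1$ and $\gamma=32\epsilon/p\le1/2$. Then

$$p(\tfrac12-\gamma)=\eta/2\qquad\text{and}\qquad1/\gamma\ge(1+\eta/\epsilon)/32.$$

A *base instance* consists of an MDP with binary actions, a class, and a target $h^\star$ in the class. An episode consists entirely of *live* states with probability $p$. Otherwise it consists of idle states, where the expert and all policies in the class play 0.

To add noise, attach a fresh uniform tag from $\{1,\dots,R\}$ to the state at every step. The class and the transitions ignore tags. At each live tagged state, define the expert's action by flipping that of $h^\star$ independently with probability $1/2-\gamma$. Once the flips are drawn, the expert is deterministic. Let

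$$\mathrm{dis}(\pi)=\frac1H\mathbb E_\pi\sum_t\mathbf 1\{s_t\text{ is live and }a_t\ne h^\star(s_t)\}.$$

**Lemma 10.** *Fix a distribution over base instances and a learner that runs at most $T$ episodes. Suppose that if its expected number of annotations is at most $N_0$, then $\mathbb E\,\mathrm{dis}(\pi)\ge p/16$, where both expectations include the random instance. For large enough $R$, not depending on the learner, correctness of the learner implies annotation complexity at least $N_0/2$.*

*Proof.* Call the flips *good* if, at every live untagged state, the fraction of flipped tags is at most $1/2-\gamma+\min\{\epsilon,\eta/2\}$. Good flips give $\mathrm{Bias}\le\eta/2+\min\{\epsilon,\eta/2\}\le\eta$.

Let $\beta$ be the probability of bad flips. It is zero if $\eta=0$, and otherwise tends to zero with $R$ by Hoeffding's inequality and a union bound. Choose $R$ so that $TH/R\le\epsilon/2$ and $\beta\le\min\{\epsilon/2,N_0/(2TH)\}$.

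Suppose the learner is correct and has annotation complexity below $N_0/2$. Its overall expected number of annotations is at most $N_0/2+\beta TH\le N_0$. Correctness gives

$$\mathbb EL(\pi)\le\eta/2+2\epsilon+\beta\le\eta/2+2.5\epsilon.$$

Now condition on the base instance and the training history. Flips at unannotated states remain independent, and they do not affect the trajectory of $\pi$. At such a live state, an action $a$ is wrong with probability $1/2-\gamma+2\gamma\mathbf 1\{a\ne h^\star(s)\}$. Each step reaches an annotated state with probability at most $TH/R$. Therefore

$$\mathbb EL(\pi)\ge\eta/2+2\gamma\cdot p/16-TH/R\ge\eta/2+3.5\epsilon,$$

a contradiction. ∎

**Lemma 11.** *Let $n\ge128$, let $w$ be uniform in $\{0,1\}^n$, and put $m=n/(512\gamma^2)$. A procedure adaptively makes at most $m$ reads of bits of $w$, each flipped independently with probability $1/2-\gamma$. It then lists at most $e^{n/16}$ strings. The probability that one of them is within distance $n/4$ of $w$ is at most $1/4$.*

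*Proof.* Each read carries at most $\mathrm{KL}(\mathrm{Ber}(1/2-\gamma)\,\|\,\mathrm{Ber}(1/2))\le4\gamma^2$ nats. So the mutual information between $w$ and the list is at most $n/128$. If the list were independent of $w$, Hoeffding's inequality would bound the success probability by $e^{n/16}e^{-n/8}=e^{-n/16}$. By data processing, the actual success probability $P$ satisfies $Pn/16-\ln2\le n/128$. Hence $P\le1/4$. ∎

### D.2 Proof of Theorem 4

For a bound with two terms, it suffices to prove each term separately.

**The first term of (a).** Let $n=\lfloor\log_2B\rfloor$. Each live step shows an independent uniform coordinate $k\in\{1,\dots,n\}$. The class consists of the maps $k\mapsto z[k]$ for $z\in\{0,1\}^n$, and the target is a uniform string $w$.

Let $\hat w[k]$ be the action that $\pi$ takes more often at coordinate $k$. It is determined by $\pi$, since the MDP does not depend on $w$. A learner with at most $m/4$ expected annotations exceeds $m$ with probability at most $1/4$. By Lemma 11, $\hat w$ is then farther than $n/4$ from $w$ with probability at least $1/2$. In that case $\mathrm{dis}(\pi)\ge p/8$. Apply Lemma 10 with $N_0=m/4$.

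**The second terms of (a) and (b).** Here we use no noise. Take $D$ groups of $K=2\lfloor1/(8\epsilon)\rfloor$ points, and let each step show an independent uniform point. A policy labels exactly one point of each group with 1. The class has size $K^D$ and growth exponent $D$. Choose the expert uniformly from it.

Reveal a group's positive point for free once $K/2$ of its points have been annotated. Until then, each annotation in that group finds it with probability at most $2/K$. With $N$ expected annotations, the expected number of groups whose positive point is known is at most $4N/K$.

In any other group, the positive point is uniform among $j\ge2$ candidates. At each candidate, either action is wrong with probability at least $1/j$. So this group contributes at least $1/(DK)$ to the expected loss. If $N\le DK/8$, then $\mathbb EL(\pi)\ge1/(2K)\ge2\epsilon$, although $\mathrm{Bias}=0$. Take $D=\lfloor\ln B/\ln K\rfloor$ for (a) and $D=d$ for (b).

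**The first term of (b): the MDP.** Let

$$n=\lceil128\ln(2TH)\rceil,\qquad D=\lfloor d/(2n)\rfloor,\qquad G=\lfloor H/n\rfloor.$$

There are $D$ lanes. Each has locks $1,\dots,G+1$, with independent uniform passwords $w_1,\dots,w_{G+1}\in\{0,1\}^n$. A live episode starts at lock 1 of a uniformly random lane.

Time is divided into *attempts* of $n$ steps, of which $G$ are complete. An attempt at lock $i$ succeeds if its actions are within distance $n/4$ of $w_i$. The next attempt is then at lock $i+1$, and otherwise it is again at lock $i$. A state shows the step, the lane, the lock $i$, the actions of the current attempt, and the *key* $(w_1,\dots,w_{i-1})$.

**The class.** A policy specifies, for each lane, a list $(v_1,\dots,v_i)$ of $n$-bit strings with $0\le i\le G+1$. At a state of lock $j\le i$ whose key is $(v_1,\dots,v_{j-1})$, it plays the current bit of $v_j$. Elsewhere it plays 0. The target uses the true passwords. This class does not depend on the passwords, and it has the following property.

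> $(\star)$ On any set of states in one lane, each list behaves like the empty list, or like the key of one of those states followed by a single string $z$.

To see this, truncate the list at the deepest lock where a state of the set has a matching key.

By $(\star)$, a lane has at most $a2^n+1\le(a+1)^{2n}$ labelings on $a$ states, so the class has growth exponent $d$. Property $(\star)$ also gives an exact CSC oracle. In each lane, try the empty list and every key in the data, choosing $z$ bit by bit.

**The annotation bound.** After training, run $\pi$ once in each lane without annotations. Call a lock *opened* if some training or test attempt at it succeeds. Call it *cheaply opened* if at most $m$ of its states were annotated before the first success, with $m$ as in Lemma 11.

Each lock is cheaply opened with probability at most $1/4$. To prove this, fix the lock, sample all other passwords, and simulate the experiment as follows:

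- Declare every attempt at this lock a failure, and add its action string to a list.
- Answer annotation requests at this lock by noisy reads of its password.
- Halt if more than $m$ reads are needed.

This password occurs only in the keys of later locks, so the simulation is exact until it halts or the first real success occurs. The list has at most $(T+1)H\le e^{n/16}$ strings, and Lemma 11 applies.

Suppose the expected number of annotations is at most $N_0=DGm/4$. Only locks $1,\dots,G$ can be opened. The expected number of opened locks is therefore at most $DG/4+N_0/m=DG/2$.

Successful test attempts open distinct locks, so at least $DG/2$ complete test attempts fail in expectation. Each failure contains more than $n/4$ disagreements with $h^\star$. Since $Gn\ge H/2$,

$$\mathbb E\,\mathrm{dis}(\pi)\ge\frac p{DH}\cdot\frac{DG}2\cdot\frac n4\ge\frac p{16}.$$

Lemma 10 gives annotation complexity at least $N_0/2=\Omega(dH/(n\gamma^2))$. This proves (b).

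**Part (c).** Use the same construction with $d=\lfloor\log_2B\rfloor$. Let $\mathcal B_w$ be the subclass in which each lane's list is empty or is a true key followed by an arbitrary string. It contains $h^\star$ and has at most $((G+1)2^n+1)^D\le2^{2nD}\le B$ members.

Visited states carry only true keys. On them, the oracle built from $(\star)$ returns a member of $\mathcal B_w$, so its answer is also valid for $\mathcal B_w$. The learner could have computed this answer from the states alone. The preceding argument thus applies unchanged to a black-box learner for $\mathcal B_w$. ∎

### D.3 Proof of Theorem 5

Let $\mathsf G:\{0,1\}^n\to\{0,1\}^{2n}$ be a pseudorandom generator, which exists under our assumption [HILL99]. Use the lock MDP with the given $n$, with $D=\lfloor d/(3n)\rfloor$ lanes, and with new keys. In each lane, draw $K_{G+2}$ uniformly and set

$$(K_i,w_i)=\mathsf G(K_{i+1}),\qquad i=G+1,\dots,1.$$

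The states of lock $i$ show the key $K_i$.

In each lane, a policy is either identically zero or a triple $(i,K,z)$. The triple treats $K$ as the key of lock $i$ and $z$ as its password, and derives the earlier keys and passwords using $\mathsf G$. At a lock $j\le i$ whose key matches, it plays the corresponding password. Elsewhere it plays 0.

For large $n$ there are at most $2^{3nD}\le2^d$ policies, and the target is $(G+1,K_{G+1},w_{G+1})$. On any set of states, a triple behaves like the zero policy or like the triple at its deepest matching lock. So trying every key in the data again solves CSC exactly, in polynomial time and on arbitrary inputs.

Fix a lock $i$. By a hybrid argument along the chain, $(K_i,w_i)$ is computationally indistinguishable from a uniform pair. Given this pair, a polynomial-size circuit can generate the earlier locks and the other lanes, sample the flips as needed, and run the experiment until lock $i$ first opens. It can therefore decide whether the lock is cheaply opened.

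If the pair is uniform, $w_i$ is independent of all keys shown before the opening and of the other passwords used. The argument of Appendix D.2 then bounds this probability by $1/4$, since $(T+1)H=\mathrm{poly}(n)\le e^{n/16}$. For the real pair and large $n$, it is at most $1/3$ for every lock.

With $N_0=DGm/6$, at most $DG/2$ locks are opened in expectation, so again $\mathbb E\,\mathrm{dis}(\pi)\ge p/16$. There are $2^{O(n)}$ untagged states, and $\eta$ is zero or at least $\epsilon$. Hence $R=2^n$ meets the requirements in the proof of Lemma 10, and states have polynomial length. That lemma gives the bound $N_0/2=\Omega(dH(1+\eta/\epsilon)^2/n)$. ∎

## E Auxiliary lemmas

**Lemma 12 (Chernoff bounds).** *If $Z$ is a sum of independent Bernoulli variables and $a>0$, then $\Pr(Z\ge2\mathbb EZ+a)\le e^{-a}$ and $\Pr(Z\le\mathbb EZ/2-a)\le e^{-a}$.*

Both bounds follow from Markov's inequality, using $\mathbb Ee^Z\le e^{2\mathbb EZ}$ and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$.

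**Lemma 13 (uniform convergence).** *Let $\mathcal F$ be a class of $[-1,1]$-valued functions with at most $\Gamma$ restrictions to any $2n$ points in the support of a distribution. Let $\hat{\mathbb E}$ denote the average over $n$ independent draws. Each of the following holds with probability at least $1-\delta'$.*

*(a) For all $f\in\mathcal F$, $|\mathbb Ef-\hat{\mathbb E}f|\le O\big(\sqrt{\ln(4\Gamma/\delta')/n}\big)$.*

*(b) If $\mathcal F$ is $\{0,1\}$-valued, then for all $f\in\mathcal F$, $\mathbb Ef\le2\hat{\mathbb E}f+4\ln(4\Gamma/\delta')/n$.*

Part (a) is the standard symmetrization bound [VC71], with Hoeffding's inequality applied to each restriction. Part (b) follows from the relative deviation inequality in [AS93].
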